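\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\col}{\mathcal{C}(X)}
\newcommand{\done}{\hfill$\square$\medskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\begin{document}

\title{\bf Posterior propriety for spatial Student-t regression models: a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An improper prior can be used for inference only if the resulting posterior is proper. For the spatial Student-t regression model, Ordo\~nez, Prates, Matos and Lachos (2020) proposed a reference prior and tabulated the exponents $a$ of the scale parameter for which this holds. Their theorem is false as stated. With an intercept, the exponential correlation and the recommended value $a=1$, the posterior is improper for every data set. We give a short proof of the sharp version: for almost all data, the posterior is proper when $a>1/2$ without an intercept, as claimed, and when $a>1$ with one. The same argument treats rough and smooth correlations. We also derive the exact reference prior and show that it gives a proper posterior at $a=1$. This includes a short proof of the Gaussian propriety theorem of Berger, De Oliveira and Sans\'o and of Mur\'e.
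\end{abstract}

\section{Introduction}

In geostatistical models the range of the spatial correlation is hard to elicit, so default priors are attractive. They need care, because the integrated likelihood may fail to decay as the range grows. The correlation matrix becomes singular in that limit, and controlling it is the main work in a proof of posterior propriety.

For Gaussian processes, Berger et al.\ (2001) derived the reference prior by exact marginalization and proved propriety from an expansion of the correlation matrix. Mur\'e (2021) observed that their argument requires a certain coefficient matrix to be nonsingular, which fails for smooth correlations. He gave a proof for the smooth families, valid for data outside a hyperplane. It distinguishes cases according to the null spaces of successive coefficient matrices, and it handles integer Mat\'ern smoothness separately. De Oliveira and Han (2022) and Gu and De Oliveira (2025) review these results.

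For Student-t errors with unknown degrees of freedom, Fonseca et al.\ (2008) studied Jeffreys priors under independence. Ordo\~nez et al.\ (2020), henceforth OPML, proposed a prior for the spatial model. Their main result, Theorem 3.2 of the April 2020 preprint, gives conditions for propriety under four correlation families. Its proof rests on the asymptotic results of Berger et al.\ (2001), and therefore inherits the gap for smooth correlations.

That theorem cannot be proved in full, since part of it is false. We prove each entry of its table that is true, and we replace every other entry by the sharp bound. The proof divides the precision matrix of the error contrasts by its trace. The quotient is bounded and its entries are eventually monotone, so it converges. We never need the value or the rank of the limit, and this removes the case analysis.

Several ingredients are borrowed. The use of error contrasts follows De Oliveira (2007) and Mur\'e (2021). The exceptional subspace of data, and the comparison of the correlation matrix with its derivative through the spectral density, are due to Mur\'e (see Lemmas 8 and 12 of his 2018 preprint). He uses a two-sided comparison, while we need only the easy side. Eventual monotonicity is the classical device of Hardy (1910), and its use to bound the length of a curve is familiar in tame geometry.

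Section~\ref{s:model} describes the model. Section~\ref{s:ref} proves the corrected theorem and its sharpness. Section~\ref{s:exact} treats the exact reference prior, and Section~\ref{s:disc} closes with a discussion. Auxiliary results are proved in the Appendix.

\section{The Student-t Spatial Regression Model}
\label{s:model}

Let $s_1,\dots,s_n\in\mathbb R^2$ be distinct sites with distances $d_{ij}$. Let $X$ be an $n\times p$ matrix of rank $p<n$, with column space $\col$. The model is
\[
y\sim t_n\big(X\beta,\ \sigma^2R(\phi),\ \nu\big),\qquad R(\phi)=[\rho(d_{ij}/\phi)],
\]
where $\phi>0$ and $\nu\ge\nu_0$ for a fixed $\nu_0>4$, written $4+\varepsilon$ by OPML. The correlation function is one of the following, with $\kappa>0$ known and $\mathcal K_\kappa$ the modified Bessel function:
\[
\begin{array}{ll}
\text{spherical:} & \rho(r)=(1-\tfrac32r+\tfrac12r^3)\,1_{\{r\le1\}},\\[2pt]
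\text{power exponential:} & \rho(r)=\exp(-r^\kappa),\quad \kappa\le2,\\[2pt]
\text{Cauchy:} & \rho(r)=(1+r^2)^{-\kappa},\\[2pt]
\text{Mat\'ern:} & \rho(r)=r^\kappa\mathcal K_\kappa(r)/\{2^{\kappa-1}\Gamma(\kappa)\}.
\end{array}
\]
In each case $R(\phi)$ is positive definite, and $\rho$ is $C^1$ and nonincreasing on $(0,\infty)$ with limit $0$. We use three further classical facts.

\begin{itemize}
\item[(F1)] For small $r>0$, $\rho(r)=F_0(r,r^\kappa)+F_1(r,r^\kappa)\log r$ for convergent power series $F_0,F_1$, and $1-\rho(r)=O(r^\delta)$ for some $\delta>0$. (Take $\kappa=1$ for the spherical family.) For the Mat\'ern family, $\rho(r)=g_0(r^2)+r^{2\kappa}g_1(r^2)$ with $g_0,g_1$ entire, the second term carrying a factor $\log r$ when $\kappa$ is an integer (Abramowitz and Stegun, 1964, 9.6.2, 9.6.10, 9.6.11).
\item[(F2)] Except for the spherical family, $\rho(r)=\int e^{-tr^2}\mu(dt)$ for a probability measure $\mu$ on $(0,\infty)$. It is a positive stable law or point mass, a gamma law, and an inverse gamma law, respectively.
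\item[(F3)] For $0<\alpha<2$, the matrix $E_\alpha=[d_{ij}^\alpha]$ is negative definite on $\one^\perp$ (Schoenberg, 1937).
\end{itemize}

We call $\rho$ \emph{rough} if it is spherical, power exponential with $\kappa<2$, or Mat\'ern with $\kappa<1$. The series in (F1) then begins
\begin{equation}\label{rough}
\rho(r)=1-c_0r^\alpha+O(r^\gamma),\qquad c_0>0,
\end{equation}
with $(\alpha,\gamma)=(1,3)$, $(\kappa,2\kappa)$ and $(2\kappa,2)$, respectively.

Put $m=n-p$, let the columns of $W$ be an orthonormal basis of $\col^\perp$, and set
\[
z=W^\top y,\qquad K=W^\top RW,\qquad\text{so that}\quad z\sim t_m(0,\sigma^2K,\nu).
\]
A prime denotes $d/d\phi$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. The eigenvalues $\lambda_1,\dots,\lambda_m$ of $K'K^{-1}$ are those of the symmetric matrix $K^{-1/2}K'K^{-1/2}$, so they are real. Define
\begin{equation}\label{TJ}
T=\sum_i\lambda_i=(\log\det K)',\qquad J=\Big(\sum_i\lambda_i^2\Big)^{1/2}\ge\frac{|T|}{\sqrt m}.
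\end{equation}
OPML work with $\Phi=R'R^{-1}P$, where $P=I-X(X^\top R^{-1}X)^{-1}X^\top R^{-1}$. The matrices $R^{-1}P$ and $WK^{-1}W^\top$ are equal, because both send the invertible matrix $[X,\,RW]$ to $[0,\,W]$. Hence $T=\tr\Phi$ and $J^2=\tr(\Phi^2)$.

\section{The Reference Prior}
\label{s:ref}

\subsection{Prior and posterior densities}

The prior of OPML is
\begin{equation}\label{prior}
\begin{gathered}
\pi(\beta,\sigma^2,\phi,\nu)\propto(\sigma^2)^{-a}\,|\Delta|^{1/2},\\
\Delta=BCD+16(B_{11}C_{11}B_{12}-BC_{11}^2)-8B_{12}^2C-\tfrac12B_{11}^2D.
\end{gathered}
\end{equation}
Here, with $\tau=\nu+m+2$ and $\Psi_1$ the trigamma function,
\begin{gather*}
B=\frac{\nu m}{\tau},\quad B_{11}=-\frac{2\nu mT}{(\nu-2)\tau},\quad B_{12}=-\frac{m}{(\tau-2)\tau},\quad C_{11}=\frac{mT}{(\nu-2)(\tau-2)\tau},\\
C=\Big(1+\frac{2m}{\tau\nu}\Big)\frac{\nu^2(2J^2+T^2)}{(\nu-2)(\nu-4)}-\frac{\nu+2}{\nu-2}\,T^2,\\
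D=\Psi_1\Big(\frac\nu2\Big)-\Psi_1\Big(\frac{\nu+m}2\Big)-\frac{2m(\tau+2)}{\nu\tau(\tau-2)}.
\end{gather*}
We write $|\Delta|$ so that the sign of $\Delta$ need not be discussed. Their reference prior has $a=1$, and their theorem concerns general $a$. The following lemma, proved in Appendix~\ref{ap1}, separates $\phi$ from $\nu$.

\begin{lemma}\label{l:nu}
Uniformly in $\phi>0$ and $\nu\ge\nu_0$,
\[
\Delta=\{4m^2(m+2)+O(\nu^{-1})\}\,\nu^{-4}J^2 .
\]
\end{lemma}

\begin{proposition}\label{p:red}
Let $a<\nu_0/2+1$. If $z=0$ or $a\le1-m/2$, the posterior under \eqref{prior} is improper. Otherwise it is proper if and only if
\[
\int_1^\infty L_aJ\,d\phi<\infty,\qquad\text{where}\quad L_a=(\det K)^{-1/2}(z^\top K^{-1}z)^{-(m/2+a-1)}.
\]
\end{proposition}

\noindent\textit{Proof:} Integrating the likelihood over $\beta$ gives a constant multiple of the density of $z$, that is, of
\[
\frac{\Gamma(\frac{\nu+m}2)}{\Gamma(\frac\nu2)}\,(\nu\sigma^2)^{-m/2}(\det K)^{-1/2}\Big(1+\frac{z^\top K^{-1}z}{\nu\sigma^2}\Big)^{-(\nu+m)/2}.
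\]
Its integral against $(\sigma^2)^{-a}d\sigma^2$ diverges if $z=0$ or $a\le1-m/2$. Otherwise it is a beta integral, equal to
\[
\Gamma(\tfrac m2+a-1)\,A(\nu)\,L_a,\qquad A(\nu)=\nu^{a-1}\Gamma(\tfrac\nu2-a+1)/\Gamma(\tfrac\nu2).
\]
The function $A$ is continuous and positive on $[\nu_0,\infty)$ and tends to $2^{a-1}$. By Lemma~\ref{l:nu}, $\int_{\nu_0}^\infty A\,|\Delta|^{1/2}d\nu$ therefore lies between two positive constant multiples of $J$.

It remains to discard $0<\phi\le1$. Since $R\to I$ as $\phi\to0$, the quantities $K$, $K^{-1}$ and $L_a$ are bounded there. Thus $L_aJ=O(\sum_{i,j}|R_{ij}'|)$, which is integrable because each $R_{ij}$ is monotone and bounded. \done

\subsection{Propriety of the posterior}

Table~\ref{tab} shows the lower bounds on $a$ claimed by OPML. Their statement needs three conventions. First, since $\nu$ is integrated out, their condition $a<\nu/2+1$ is imposed for all $\nu\ge\nu_0$. Second, since propriety depends on $X$ only through $\col$, having $\one$ as a column must mean $\one\in\col$. Third, Proposition~\ref{p:red} shows that a null set of data must be excluded.

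\begin{table}[htbp]
\centering
\caption{Strict lower bounds on $a$ for propriety under the prior \eqref{prior}.}
\label{tab}
\medskip
\begin{tabular}{lcccc}
\hline
 & \multicolumn{2}{c}{$\one\in\col$} & \multicolumn{2}{c}{$\one\notin\col$}\\
Correlation family & Claimed & Sharp & Claimed & Sharp\\
\hline
Spherical & $-1$ & $1$ & $1/2$ & $1/2$\\
Power exponential & $0$ & $1$ & $1/2$ & $1/2$\\
Cauchy & $0$ & $1$ & $1/2$ & $1/2$\\
Mat\'ern, $\kappa<1$ & $2-1/\kappa$ & $1$ & $1/2$ & $1/2$\\
Mat\'ern, $\kappa\ge1$ & $1/\kappa$ & $1$ & $1/2$ & $1/2$\\
\hline
\end{tabular}
\end{table}

The next lemma is proved in Appendix~\ref{ap2}.

\begin{lemma}\label{l:phi}
For each of the four families, as $\phi\to\infty$:
\begin{itemize}
\item[(a)] every ratio of two polynomials in the entries of $R$, with nonvanishing denominator, is eventually monotone;
\item[(b)] $J=O(1/\phi)$.
\end{itemize}
\end{lemma}

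\begin{theorem}\label{t:main}
For each of the four families, any sites and any $X$, there is a proper linear subspace $\mathcal N\subset\mathbb R^n$ with the following property. If $y\notin\mathcal N$ and $a<\nu_0/2+1$, the posterior under \eqref{prior} is proper whenever
\[
a>1,\qquad\text{or}\qquad a>\tfrac12\ \text{ and }\ \one\notin\col.
\]
\end{theorem}

\noindent\textit{Proof:} Put $q=\tr K^{-1}$ and $M=K^{-1}/q$, so that
\begin{equation}\label{LM}
L_a=q^{1-a}(\det M)^{1/2}(z^\top Mz)^{-(m/2+a-1)}.
\end{equation}
The matrix $M$ is positive definite with trace one, so it is bounded. By Lemma~\ref{l:phi}(a) it converges to a positive semidefinite matrix $M_\infty$ of trace one. Hence $\mathcal N=\{y:M_\infty W^\top y=0\}$ is a proper subspace. For $y\notin\mathcal N$ the form $z^\top Mz$ has a positive limit, and
\begin{equation}\label{Lbound}
L_a=O\big(q^{1-a}(\det M)^{1/2}\big).
\end{equation}

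Let $w=W^\top\one$, which is zero exactly when $\one\in\col$. By (F1),
\[
K=ww^\top+O(\phi^{-\delta}).
\]
If $m=1$ and $w\ne0$, then $K$ is eventually monotone with a positive limit. So $L_a$ is bounded and $J=|K'|/K$ is integrable at infinity, which settles this case. In every other case some unit vector $v$ is orthogonal to $w$, and $q\ge1/(v^\top Kv)\ge c\phi^\delta$ for large $\phi$ and some $c>0$.

Suppose $a>1$. Since $\det M\le1$, \eqref{Lbound} and Lemma~\ref{l:phi}(b) give
\[
L_aJ=O\big(\phi^{-1-\delta(a-1)}\big).
\]
Suppose $a>1/2$ and $w\ne0$. The largest eigenvalue of $K$ tends to $\|w\|^2>0$, so one eigenvalue of $M$ is $O(1/q)$. The others are at most one. Hence $\det M=O(1/q)$, and
\[
L_aJ=O\big(\phi^{-1-\delta(a-1/2)}\big).
\]
Both bounds are integrable at infinity, and Proposition~\ref{p:red} applies. \done

\subsection{Sharpness of the conditions}

\begin{proposition}\label{p:sharp}
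Under \eqref{prior} the posterior is improper for every $y$ in each of the following cases:
\begin{itemize}
\item[(i)] $a\le1$, $\one\in\col$, and $\rho$ is rough;
\item[(ii)] $a\le1$, $X=\one$, and the sites are the vertices of an equilateral triangle;
\item[(iii)] $a\le1/2$ and $m=2$.
\end{itemize}
\end{proposition}

\noindent\textit{Proof:} By Proposition~\ref{p:red} we may assume $z\ne0$ and $a>1-m/2$. In each case $q\to\infty$, as shown above, and $K$ is bounded. Thus $\det K\to0$, and \eqref{TJ} gives $\int_1^\infty J\,d\phi=\infty$. Since $z^\top Mz\le\|z\|^2$, by \eqref{LM} it suffices to bound $q^{1-a}(\det M)^{1/2}$ away from zero.

In case (i), \eqref{rough} gives $\phi^\alpha K\to-c_0W^\top E_\alpha W$, which is positive definite by (F3). So $\det M$ has a positive limit. In case (ii), $K$ is a multiple of $I_2$, so $\det M=1/4$. In case (iii), $\det M=1/(q\tr K)\ge1/(nq)$. \done

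Cases (ii) and (iii) show that, as conditions valid for all designs, the bounds of Theorem~\ref{t:main} cannot be lowered for any family. The claims of OPML for $\one\in\col$ thus fail, except for the Mat\'ern family with $\kappa=1$. The error is in the proof of their Lemma 3.1, which gives $\tr\Phi$ an integrable tail when there is an intercept. In fact $\tr\Phi=(\log\det K)'$ and $\log\det K\to-\infty$.

\section{The Exact Reference Prior}
\label{s:exact}

In deriving \eqref{prior}, OPML replace certain conditional expectations by marginal ones. Without that substitution the reference prior is the Jeffreys prior of the model $z\sim t_m(0,\sigma^2K,\nu)$, and it has a closed form. Let $m\ge2$ and put
\[
J_0^2=J^2-\frac{T^2}{m}=\min_{c\in\mathbb R}\sum_i(\lambda_i-c)^2,\qquad h(\nu)^2=\frac{\nu+m}{\tau}\,(BD-8B_{12}^2).
\]

\begin{proposition}\label{p:exact}
The exact reference prior is the case $a=1$ of
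\begin{equation}\label{exact}
\pi(\beta,\sigma^2,\phi,\nu)\propto(\sigma^2)^{-a}J_0(\phi)\,h(\nu).
\end{equation}
Moreover, $\nu^4h(\nu)^2\to2m^2(m+2)$ as $\nu\to\infty$.
\end{proposition}

The proof is in Appendix~\ref{ap3}. The factor $J_0$ is the Gaussian reference prior of Berger et al.\ (2001). With it we recover propriety at $a=1$ for all families, and the lower bounds claimed by OPML for the rough ones.

\begin{theorem}\label{t:exact}
Let $y\notin\mathcal N$ and $1-m/2<a<\nu_0/2+1$. The posterior under \eqref{exact} is proper in each of the following cases:
\begin{itemize}
\item[(i)] $\one\notin\col$ and $a>1/2$;
\item[(ii)] $a\ge1$;
\item[(iii)] $\one\in\col$, $\rho$ is rough, and $a>2-\gamma/\alpha$.
\end{itemize}
The bound in (iii) is $-1$, $0$ and $2-1/\kappa$ for the spherical, power exponential and Mat\'ern families, respectively.
\end{theorem}

\noindent\textit{Proof:} Since $h$ is integrable and $J_0\le J$, the proof of Proposition~\ref{p:red} reduces the problem to integrability of $L_aJ_0$ at infinity. Case (i) then follows from Theorem~\ref{t:main}.

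If $N=gK^{\pm1}$ for a positive $C^1$ function $g$, the eigenvalues of $N'N^{-1}$ are $g'/g\pm\lambda_i$. Therefore
\begin{equation}\label{scale}
J_0^2\le\tr\{(N'N^{-1})^2\}.
\end{equation}

For (ii), take $N=M=GG^\top$, where $G$ is the Cholesky factor. Then
\[
J_0\le\|G^{-1}M'G^{-\top}\|=\|G^{-1}G'+(G^{-1}G')^\top\|\le2\|G'\|/\varsigma,
\]
where $\varsigma$ is the smallest singular value of $G$. As $\|G\|^2=\tr M=1$, all singular values are at most one, so $(\det M)^{1/2}=\det G\le\varsigma$. Also $q\ge1/n$, so $q^{1-a}$ is bounded. Now \eqref{Lbound} gives
\[
L_aJ_0=O(\|G'\|).
\]
Write $M=U\Lambda U^\top$ with $U$ unit lower triangular and $\Lambda$ diagonal. Their entries are ratios of minors of $M$ with positive denominators. By Lemma~\ref{l:phi}(a), $G_{ij}^2=U_{ij}^2\Lambda_{jj}$ is eventually monotone, and by continuity so is $G_{ij}$. Since $G_{ij}$ is bounded, $|G_{ij}'|$ is integrable at infinity.

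For (iii), take $N=\phi^\alpha K$. It has a positive definite limit by (F3), so $q$ has exact order $\phi^\alpha$. Differentiating the series \eqref{rough} gives $N'=O(\phi^{\alpha-\gamma-1})$. By \eqref{Lbound} and \eqref{scale}, $L_aJ_0=O(\phi^{\alpha(2-a)-\gamma-1})$, which is integrable when $a>2-\gamma/\alpha$. \done

The remaining claims in Table~\ref{tab} fail under \eqref{exact} as well. Take $X=\one$ and three collinear sites at unit spacing. The normalized contrasts $(1,0,-1)$ and $(1,-2,1)$ make $K$ diagonal, with entries
\[
k_1=1-\rho(2/\phi),\qquad k_2=\{3-4\rho(1/\phi)+\rho(2/\phi)\}/3.
\]
Let $\zeta=4$ for the Cauchy family and for the power exponential family with $\kappa=2$. Let $\zeta=\min(2\kappa,4)$ for the Mat\'ern family with $\kappa>1$. Then $k_1$ has exact order $\phi^{-2}$, while the quadratic term cancels in $k_2$ and leaves $k_2=\phi^{-\zeta+o(1)}$. Hence $J_0=|\{\log(k_1/k_2)\}'|/\sqrt2$ is not integrable. For $a>0$ and $z\neq0$, \eqref{LM} gives $L_a\ge\phi^{1-\zeta(a-1/2)+o(1)}$. So the posterior is improper for $a<1/2+1/\zeta$, and this number exceeds the claimed bound.

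\section{Discussion}
\label{s:disc}

The conditions of OPML are correct for models without an intercept. With an intercept and a rough correlation, their prior needs $a>1$. At $a=1$ the marginal densities that they use for model selection are then infinite, and the posterior is improper on the stated parameter space in both of their simulation scenarios. The exact prior \eqref{exact} is simpler to evaluate and gives a proper posterior at $a=1$ for all four families.

The product $L_1J_0$ is also the unnormalized reference posterior of $\phi$ in the Gaussian model. The proof of Theorem~\ref{t:exact}(ii) therefore gives the propriety theorems of Berger et al.\ (2001) and Mur\'e (2021) together, for data outside a proper subspace. It does not use Lemma~\ref{l:phi}(b), and it applies in any dimension in which $R$ is positive definite. Models with a nugget or with several range parameters are not covered, since the monotonicity argument concerns a single variable.

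\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{l:nu}}
\label{ap1}

The expansion $\Psi_1(x)=x^{-1}+\frac12x^{-2}+\frac16x^{-3}+O(x^{-5})$ gives
\begin{align*}
D&=2\Big\{\frac1{\nu^2}-\frac1{(\nu+m)^2}\Big\}+\frac43\Big\{\frac1{\nu^3}-\frac1{(\nu+m)^3}\Big\}-\frac{4m}{\nu(\nu+m)\tau}+O(\nu^{-5})\\
&=2m(m+6)\nu^{-4}+O(\nu^{-5}).
\end{align*}
Since $T^2\le mJ^2$ and $\nu\ge\nu_0>4$, we also have, uniformly in $\phi$,
\begin{gather*}
B=m+O(\nu^{-1}),\qquad C=\{2+O(\nu^{-1})\}J^2,\qquad B_{12}=-m\nu^{-2}+O(\nu^{-3}),\\
B_{11}=O(\nu^{-1}J),\qquad C_{11}=O(\nu^{-3}J).
\end{gather*}
Thus $\Delta=C(BD-8B_{12}^2)+O(\nu^{-6}J^2)$, where
\begin{equation}\label{hnu}
BD-8B_{12}^2=2m^2(m+2)\nu^{-4}+O(\nu^{-5}).
\end{equation}
The lemma follows. \done

\subsection{Proof of Lemma~\ref{l:phi}}
\label{ap2}

(a) Let $\mathcal A$ consist of the functions that, for large $\phi$, are polynomials in $\log\phi$ whose coefficients are convergent power series in $(\phi^{-1},\phi^{-\kappa})$. It is an algebra, it is closed under $f\mapsto\phi f'$, and by (F1) it contains the entries of $R$.

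Collect like terms $\phi^{-x}(\log\phi)^k$ in $f\in\mathcal A$. The powers $k$ are bounded, and only finitely many exponents $x=i+j\kappa$ lie below any given number. By absolute convergence, $f$ is either eventually zero or asymptotic to its largest nonzero term. In particular, its sign is eventually constant. Applying $\phi\,d/d\phi$ creates no term of larger order, so
\begin{equation}\label{logder}
\phi f'=O(|f|).
\end{equation}
For $f,g\in\mathcal A$ with $g$ nonvanishing, $(f/g)'$ has the sign of $\phi f'g-\phi g'f\in\mathcal A$. Hence $f/g$ is eventually monotone.

\medskip
(b) It suffices to show that $2R-\phi R'$ is positive semidefinite for large $\phi$. Indeed, the same then holds for $2K-\phi K'$, so $\phi\lambda_i\le2$ for every $i$. The sum of these numbers is $\phi(\det K)'/\det K$, which is bounded by \eqref{logder}. So each of them is bounded.

For the families in (F2), the planar spectral density of $\rho$ is $f(\|\omega\|)$, where $f(x)=\int(4\pi t)^{-1}e^{-x^2/(4t)}\mu(dt)$ is nonincreasing. For every $v\in\mathbb R^n$,
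\[
\phi^{-2}\,v^\top Rv=\int_{\mathbb R^2}\Big|\sum_jv_je^{\mathrm i\,\omega^\top s_j}\Big|^2f(\phi\|\omega\|)\,d\omega
\]
is therefore nonincreasing in $\phi$. This says that $v^\top(2R-\phi R')v\ge0$.

For the spherical family and $\phi>\max d_{ij}$,
\[
\tfrac29\phi\,(2R-\phi R')=\tfrac49\phi\,\one\one^\top-E_1+O(\phi^{-2}).
\]
The matrix $\xi\one\one^\top-E_1$ is positive definite for some fixed $\xi$. Indeed, its block on $\one^\perp$ is positive definite by (F3), and the Schur complement of that block tends to infinity with $\xi$. Hence the right side is positive definite for large $\phi$. \done

\subsection{Proof of Proposition~\ref{p:exact}}
\label{ap3}

The Student-t information matrix is known (Lange et al., 1989), as is the orthogonality of scale and shape when the shape has determinant one (Paindaveine, 2008). We include the calculation for completeness.

Write $\sigma^2K=e^\eta\bar K$ with $\det\bar K=1$. The map $(\sigma^2,\phi,\nu)\mapsto(\eta,\phi,\nu)$ has Jacobian $1/\sigma^2$. With $x=(e^\eta\bar K)^{-1/2}z$, the log likelihood is, up to a constant,
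\[
\ell=\log\frac{\Gamma(\frac{\nu+m}2)}{\Gamma(\frac\nu2)}+\frac\nu2\log\nu-\frac m2\eta-\frac{\nu+m}2\log(\nu+\|x\|^2).
\]
The direction $u=x/\|x\|$ is uniform on the sphere and is independent of $b=\|x\|^2/(\nu+\|x\|^2)$, which has the $\mathrm{Beta}(m/2,\nu/2)$ law. The scores for $\eta$ and $\nu$ depend on the data only through $b$. The score for $\phi$ is
\[
\ell_\phi=\tfrac12(\nu+m)\,b\,u^\top Hu,\qquad H=\bar K^{-1/2}\bar K'\bar K^{-1/2},
\]
where $\tr H=0$ and $\|H\|=J_0$. Since $\mathrm E(u^\top Hu)=0$, this score is orthogonal to the other two. Since $\mathrm E\{(u^\top Hu)^2\}=2J_0^2/\{m(m+2)\}$ and $\mathrm E(b^2)=m(m+2)/\{(\nu+m)\tau\}$, its variance is $(\nu+m)J_0^2/(2\tau)$. Finally,
\begin{gather*}
-\ell_{\eta\eta}=\frac{\nu+m}2\,b(1-b),\qquad -\ell_{\eta\nu}=\frac{\nu+m}{2\nu}\,b(1-b)-\frac b2,\\
-\ell_{\nu\nu}=\frac{\Psi_1(\frac\nu2)-\Psi_1(\frac{\nu+m}2)}4-\frac1{2\nu}+\frac{1-b}\nu-\frac{(\nu+m)(1-b)^2}{2\nu^2}
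\end{gather*}
have expectations $B/2$, $B_{12}$ and $D/4$. The information determinant is thus $J_0^2h^2/16$. Multiplying its square root by the Jacobian gives \eqref{exact} with $a=1$. The limit of $\nu^4h^2$ follows from \eqref{hnu}. \done

\section*{References}
\begin{description}
\item Abramowitz, M. and I. A. Stegun (1964). \emph{Handbook of Mathematical Functions}. National Bureau of Standards.
\item Berger, J. O., V. De Oliveira, and B. Sans\'o (2001). Objective Bayesian analysis of spatially correlated data. \emph{Journal of the American Statistical Association} 96, 1361--1374.
\item De Oliveira, V. (2007). Objective Bayesian analysis of spatial data with measurement error. \emph{Canadian Journal of Statistics} 35, 283--301.
\item De Oliveira, V. and Z. Han (2022). Approximate reference priors for Gaussian random fields. arXiv:2201.10993.
\item Fonseca, T. C. O., M. A. R. Ferreira, and H. S. Migon (2008). Objective Bayesian analysis for the Student-t regression model. \emph{Biometrika} 95, 325--333.
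\item Gu, M. and V. De Oliveira (2025). Prior distributions for Gaussian processes in computer model emulation and calibration. arXiv:2503.12257.
\item Hardy, G. H. (1910). \emph{Orders of Infinity}. Cambridge University Press.
\item Lange, K. L., R. J. A. Little, and J. M. G. Taylor (1989). Robust statistical modeling using the t distribution. \emph{Journal of the American Statistical Association} 84, 881--896.
\item Mur\'e, J. (2021). Propriety of the reference posterior distribution in Gaussian process modeling. \emph{Annals of Statistics} 49, 2356--2377. Preprint (2018): arXiv:1805.08992.
\item Ordo\~nez, J. A., M. O. Prates, L. A. Matos, and V. H. Lachos (2020). Objective Bayesian analysis for spatial Student-t regression models. arXiv:2004.04341.
\item Paindaveine, D. (2008). A canonical definition of shape. \emph{Statistics \& Probability Letters} 78, 2240--2247.
\item Schoenberg, I. J. (1937). On certain metric spaces arising from Euclidean spaces by a change of metric and their imbedding in Hilbert space. \emph{Annals of Mathematics} 38, 787--793.
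\end{description}

\end{document}
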